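\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}[1]{\|#1\|_\theta}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Accelerated Straggler-Agnostic Primal-Dual Algorithm with Additive Compression Cost for High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression makes the rounds of a distributed method cheaper, but it usually multiplies their number. We show that its cost can be made additive for $\ell_2$-regularized linear models with arbitrary smooth convex losses. Huo and Huang gave a straggler-agnostic primal-dual method with short messages, whose iteration bound is at least linear in the condition number $\kappa$. Under the same assumptions on the data and the losses, we give a method that exchanges $\rho d$ numbers per round in each direction and needs $\widetilde O(\tau_{\max}+\bar\tau\sqrt\kappa+1/\rho)$ rounds when the dimension $d$ is at least $\kappa$. Here $\tau_{\max}$ and $\bar\tau$ are the largest and the root-mean-square delay. In any dimension, the last term becomes $(d+\|M\|_*)/(\rho d)$, where $\|M\|_*$ is the nuclear norm of the scaled data matrix. Bounds of this form had been stated only for the squared loss without delays. For general losses and a bounded number of workers, the best earlier bound we know is $\widetilde O(\min\{\kappa,\sqrt{\kappa/\rho}\}+1/\rho)$, even without delays. The term $1/\rho$ is unavoidable for linear and for sparse protocols.
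\end{abstract}

\section{Introduction}
When a training set is spread over $K$ workers, a parameter server must exchange messages with them many times before it has an accurate model. A synchronous method that takes $I$ rounds with messages of $m$ numbers runs for roughly
\begin{equation}\label{time}
I\,\mathcal T_{\rm wait}+I\,m\,\mathcal T_{\rm send},
\end{equation}
where $\mathcal T_{\rm wait}$ is the wait for the slowest worker and $\mathcal T_{\rm send}$ is the time to send one number. Acceleration reduces the first term, by bringing $I$ from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number. Compression aims at the second, by sending $m=\rho d$ numbers in place of a $d$-dimensional vector.

Huo and Huang \cite{huo} proposed ACPD, a variant of CoCoA+ \cite{cocoa,cocoaplus} with sparse messages. Its server answers groups of $B$ workers and waits for all $K$ only once in each outer iteration of $T$ rounds. Their main theorem gives linear convergence. For $T\ge2$, the number of outer iterations it requires is at least
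\begin{equation}\label{old}
\frac{8K(T-1)\,\kappa}{B(1-\Theta)^2}\log\frac1\varepsilon ,
\end{equation}
where $\Theta$ is the local accuracy (see Section \ref{sec:prior}). Later methods combine compression with acceleration, but for general losses their bounds multiply $\sqrt\kappa$ by a power of $1/\rho$ (Table \ref{tab}).

We remove this product with a Multi-Scale Sketched Primal-Dual algorithm (MSPD). Our contributions are the following.
\begin{itemize}
\item In Section \ref{sec:alg} we present MSPD. It compresses both directions and tolerates a different delay for each worker. A round needs one pass over the local data and no matrix inversion.
\item In Section \ref{sec:conv} we prove that its dual error and duality gap converge linearly, at a rate in which delays and compression contribute separate terms. If $d\ge\kappa$, then $O((\sqrt\kappa+1/\rho)\log\frac{\kappa}{\rho\varepsilon})$ outer iterations of the ACPD protocol suffice, for all $K,B,T$ and every arrival order. With $\rho\approx\kappa^{-1/2}$, both terms of \eqref{time} are small at once: there are $\widetilde O(\sqrt\kappa)$ waits, and a worker sends and receives $\widetilde O(d)$ numbers in the whole run.
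\item In every dimension, we bound the compression term by the sum of the singular values of the data. We also show that the term $1/\rho$ cannot be removed.
\end{itemize}
In these comparisons $\kappa\ge1$, and $\widetilde O$ hides logarithms of $d$, $\kappa$, $1/\varepsilon$ and the delays.

\begin{table}[h]
\centering
\caption{Messages of length $\rho d$ per worker, without delays and up to logarithms. The cited bounds are specialized to Assumptions \ref{a1} and \ref{a2} with $d\ge\kappa$. A dense vector counts as $1/\rho$ messages.}\label{tab}
\begin{tabular}{llll}
\hline
Algorithm & Losses & Directions counted & Messages\\ \hline
CoCoA+ \cite{cocoaplus} & smooth convex & both & $\kappa/\rho$\\
Accelerated gradient \cite{nesterov} & smooth convex & both & $\sqrt\kappa/\rho$\\
NEOLITHIC \cite{neolithic} & smooth convex & uplink & $\sqrt\kappa/\rho$\\
ADIANA \cite{adiana,hhy} & smooth convex & uplink & $\sqrt\kappa+(1+\sqrt{\kappa/K})/\rho$\\
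Accelerated coordinate descent \cite{acd} & smooth convex & both & $\sqrt{\kappa/\rho}+1/\rho$\\
CORE-GD \cite{core} & smooth convex & both & $\kappa+1/\rho$\\
CORE-AGD \cite{core} & squared only & both & $\sqrt\kappa+1/\rho$\\
MSPD & smooth convex & both & $\sqrt\kappa+1/\rho$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Primal-Dual Formulation}
Let $A=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. As in stochastic dual coordinate ascent (SDCA) \cite{sdca}, we minimize $P$ and maximize $D$, where
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2,\qquad
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\Big\|\frac{A\alpha}{\lambda n}\Big\|^2 .
\]
The losses are convex and $1/\mu$-smooth, and $\kappa=1/(\lambda\mu)$. We rescale by
\[
M=\frac{A}{\sqrt{\lambda\mu n}},\qquad y=\sqrt{\frac{\mu}{\lambda n}}\,\alpha,\qquad
\psi(y)=\frac1{\lambda n}\sum_{i=1}^n\phi_i^*(-\alpha_i).
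\]
Then $\psi$ is separable and $1$-strongly convex, and
\begin{equation}\label{scaled}
P(w)/\lambda=\psi^*(-M^Tw)+\tfrac12\|w\|^2,\qquad D(\alpha)/\lambda=-\psi(y)-\tfrac12\|My\|^2 .
\end{equation}
The optimal values agree, and the solutions satisfy $w^*=My^*$ and $-M^Tw^*\in\partial\psi(y^*)$. Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of $M\neq0$, padded with zeros, and let $\|M\|_*=\sum_i\sigma_i$. Worker $k$ holds $n_k$ examples. Its parts of $y$, $M$ and $\psi$ are $y_{[k]}$, $M_{[k]}$ and $\psi_k$.

\subsection{Distributed Algorithms with Compression and Delays}\label{sec:prior}
Theorem 1 of \cite{huo} requires $\frac{K}{B\gamma(1-\Theta)s}\log\frac1\varepsilon$ outer iterations. Here $\gamma$ is a step size and, with $u=2\gamma(T-1)\kappa$ and a partition constant $\varsigma\ge1$,
\[
s=\frac{1-u+\sqrt{(1-u)^2-4u\varsigma/(1-\Theta)}}{2\varsigma}.
\]
If $T\ge2$ and $s$ is real and positive, then $s\le1$ and $u\le(1-\Theta)/4$. This gives \eqref{old}. The bound does not show $\rho$, because the analyzed algorithm returns the discarded coordinates to the dual variables through an inverse of the local data matrix, and the proof treats the resulting update as $\Theta$-accurate. Proposition \ref{lower} shows that a dependence on $\rho$ is necessary.

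For general smooth objectives and worst-case compressors, linear-span methods need order $\sqrt\kappa/\rho$ rounds \cite{neolithic}. Independent compressors save at most a factor $\sqrt K$ \cite{hhy}, and bidirectional methods for general objectives appear in \cite{twodir,bicolor}. These lower bounds do not apply to MSPD, which uses a specific sketch and the spectrum of the data.

Matrix smoothness is exploited by coordinate and subspace methods \cite{acd,sega,omiya}, whose traffic for our problem can be brought to $\widetilde O(d+\sqrt{d\kappa})$ numbers per worker at the price of more rounds. It is also exploited in \cite{safaryan}, where the server must hold every worker's smoothness matrix. The closest work is CORE \cite{core}, which uses common random sketches and bounds their variance by a trace. For general losses it has an unaccelerated rate. For least squares without delays, it states an accelerated rate with traffic $\widetilde O(d+\|M\|_*)$. We claim no improvement in that case. Our result gives these bounds for all smooth convex losses, such as the logistic loss, and allows delays.

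Without compression, acceleration under a common fixed delay is studied in \cite{dream}. Zhang and Jaillet \cite{zj} treat dual blocks with different update periods by lagged proximal terms, and obtain sublinear rates that depend on weighted averages of the periods or their squares. Our treatment of delays adapts their device, together with the extrapolation of Chambolle and Pock \cite{cp}.

Several other ingredients are borrowed. We use CountSketch \cite{cs}, shared among workers as in \cite{core}. Our slowest tracker is the shift of SEGA and DIANA \cite{sega,diana}. Pulling the iterate toward a reference point is the negative momentum of \cite{am,kovalev}, and the mini-batch rate in \cite{kovalev} has the same shape as \eqref{trace} without delays. Sketching in the dual \cite{wang} and sketching at several levels \cite{dmy} are known for sequential solvers. The new parts are the tracking, on many time scales, of a model that no machine holds, and the analysis of the tracking error in Lemma \ref{noise}.

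\section{Multi-Scale Sketched Distributed Primal-Dual Algorithm}\label{sec:alg}
The primal iterate of MSPD is a sum $w^t=\sum_kw_k^t$ of shares that stay on the workers. The machines exchange only enough to maintain a noisy estimate $\hat w^t$. This estimate enters the algorithm only through $M^T$, so its error matters little in directions where the data are small.

\emph{Parameters.} Let $1\le m\le d$ be the message length, let the integer $\tau_k\ge1$ be the delay of worker $k$, and let $\tau_{\max}=\max_k\tau_k$. For each delay value $\tau$ that occurs, let $y_\tau$ and $M_\tau$ collect the blocks of all workers with $\tau_k=\tau$. Sums over $\tau$ run over these values. The algorithm takes positive numbers
\begin{equation}\label{bounds}
\ell_\tau\ge\|M_\tau\|,\qquad a_0=d,\qquad a_j\ge\sum_{i=1}^d\min\{2^j,\,2^{-j}\sigma_i^2\}\quad(j\ge1),
\end{equation}
with $\sum_ja_j^{1/3}<\infty$. Corollary \ref{rates} gives a choice that needs no spectral information. Define
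\begin{equation}\label{R}
\Gamma=\Big(\sum_\tau\tau^2\ell_\tau^2\Big)^{1/2},\qquad d_\star=\Big(\sum_{j\ge0}a_j^{1/3}\Big)^3,\qquad
R=2^J\ge\max\Big\{\tau_{\max},\,2\Gamma,\,\frac{2700\,d_\star}{m}\Big\},
\end{equation}
where $J$ is the smallest such integer. For the scales $j=0,\dots,J$ put
\[
p_j=2^j/R,\qquad \pi_0=p_0,\qquad \pi_j=p_j/2\ \ (j\ge1),\qquad \nu_j=(a_j/d_\star)^{1/3},\qquad \beta_j=2^j\nu_j ,
\]
and let $c_\tau=\tau\ell_\tau^2/\Gamma$. Then
\begin{equation}\label{budget}
\sum_{j=0}^J\nu_j\le1,\qquad \sum_{j=0}^J\frac{\beta_j}{p_j}\le R,\qquad \sum_\tau\tau c_\tau=\Gamma\le\frac R2 .
\end{equation}

\emph{Moving averages.} All sequences $u=(u^t)_{t\in\mathbb Z}$ are constant for $t\le0$, and all iterates are zero there. Let $(\cH_ju)^t=u^0$ for $t\le0$, and define
\begin{align*}
(\cH_ju)^t&=(1-p_j)(\cH_ju)^{t-1}+p_ju^t,\qquad (\Delta_ju)^t=u^t-(\cH_ju)^{t-1},\\
(\cL u)^t&=u^t+\sum_\tau c_\tau(u^t-u^{t-\tau})+\sum_{j=0}^J\beta_j(\Delta_ju)^t .
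\end{align*}
Since $p_J=1$, we have $\cH_Ju=u$.

\subsection{Straggler-Agnostic Server}
The sketches come from shared randomness and are independent across rounds. In round $t$, each of the $m$ message slots is independently given to scale $j$ with probability $\nu_j$, and is otherwise left empty. Let $m_j^t$ be the number of slots of scale $j$. Each column of $S_j^t\in\mathbb R^{m_j^t\times d}$ independently has a single uniform sign in a uniform row. The decoder is $Q_j^t=\frac{m_j^t}{m\nu_j}(S_j^t)^T$. An empty message is decoded as zero.

The server adds the workers' messages and returns the sums $s_0^t,\dots,s_J^t$, which contain at most $m$ numbers in all. From them every machine computes
\begin{equation}\label{track}
h_0^t=h_0^{t-1}+\pi_0Q_0^t(s_0^t-S_0^th_0^{t-1}),\qquad
h_j^t=(1-\pi_j)h_j^{t-1}+\pi_jQ_j^ts_j^t\ \ (j\ge1),\qquad
\hat w^t=\sum_{j=0}^Jh_j^t .
\end{equation}
The message of worker $k$ for round $t$ uses only the sums up to round $t-\tau_k$. The server therefore continues during that worker's round trip.

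\begin{algorithm}[h]
\caption{Server}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Form $s_j^t=\sum_ks_{j,k}^t$ for $j=0,\dots,J$ from the buffered messages, and send these sums to the workers.
\STATE Apply \eqref{track}. The current model is $h_0^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Bandwidth-Efficient Worker}
\subsubsection{Subproblem in Worker $k$}
The dual update is
\begin{equation}\label{dual}
y_{[k]}^t=\arg\min_v\Big\{\psi_k(v)+\ip{\hat w^{t-\tau_k}}{M_{[k]}v}+\frac{\Gamma}{2\tau_k}\|v-y_{[k]}^{t-\tau_k}\|^2+\sum_{j=0}^J\frac{\beta_j}2\|v-(\cH_jy_{[k]})^{t-1}\|^2\Big\}.
\end{equation}
It splits into one scalar problem per example, of the kind solved in an SDCA step. One pass solves it exactly, so no accuracy parameter $\Theta$ arises. The share is then updated by
\begin{equation}\label{share}
(\cL w_k)^t=M_{[k]}\big(2y_{[k]}^t-y_{[k]}^{t-\tau_k}\big),
\end{equation}
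which gives $w_k^t$ after a division by $1+\sum_\tau c_\tau+\sum_j\beta_j$.

\subsubsection{Sketched Communication on Worker $k$}
The worker sends
\begin{equation}\label{msg}
s_{0,k}^t=S_0^tw_k^t,\qquad s_{j,k}^t=S_j^t(\Delta_jw_k)^t\quad(j\ge1).
\end{equation}
By linearity, $s_0^t=S_0^tw^t$ and $s_j^t=S_j^t(\Delta_jw)^t$. The sketching error thus depends only on the sum $w$, even when the shares are large and cancel. Besides the pass, a round costs $O(J)$ vector operations and $O(1)$ more for each distinct delay.

\begin{algorithm}[h]
\caption{Worker $k$}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Compute $\hat w^{t-\tau_k}$ from the received sums by \eqref{track}.
\STATE Compute $y_{[k]}^t$ by \eqref{dual} and $w_k^t$ by \eqref{share}.
\STATE Send \eqref{msg} and update the moving averages.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
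The first two assumptions are those of \cite{huo}. The third is its delay bound, stated for each worker separately.

\begin{assumption}\label{a1}
For all $i$, $\phi_i\ge0$, $\phi_i(0)\le1$ and $\|x_i\|\le1$.
\end{assumption}
\begin{assumption}\label{a2}
Each $\phi_i$ is convex and $1/\mu$-smooth.
\end{assumption}
\begin{assumption}\label{a3}
The integers $\tau_k$ are known. Worker $k$ can receive the sums of round $t$ and deliver its message for round $t+\tau_k$ by that round.
\end{assumption}
Early messages are buffered, so the iterates do not depend on the actual arrival times. These may be adversarial. Expectations are over the sketches only.

Fix a horizon $N$. As is usual in input-output stability arguments, we analyze a truncated run. For $t>N$ we set $y^t=y^*$ and replace $F_j^t:=Q_j^tS_j^t$ by the identity, while \eqref{track} and \eqref{share} remain in force. This changes nothing up to round $N$. Write
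\[
\tilde w=w-w^*,\qquad \tilde y=y-y^*,\qquad z=(\tilde w,\tilde y),\qquad
\Phi(y)=\psi(y)-\psi(y^*)+\ip{M^Tw^*}{y-y^*}.
\]
Strong convexity gives $\Phi(y)\ge\frac12\|y-y^*\|^2$. Put
\[
\eta=\frac1{3R},\qquad \theta=\frac1{1-\eta},\qquad \nt u^2=\sum_{t\ge1}\theta^t\,\E\|u^t\|^2 .
\]
Lemma \ref{finite} in the appendix shows that all such series below converge. The tracking errors are
\[
\xi_0=h_0-\cH_0w,\qquad \xi_j=h_j-(\cH_j-\cH_{j-1})w\quad(j\ge1),
\]
so that $\hat w=w+\sum_j\xi_j$. Their effect on the dual updates is measured by
\[
Z_j=\sum_\tau\sum_{t\ge1}\theta^t\,\E\ip{\xi_j^{t-\tau}}{M_\tau\tilde y_\tau^t}.
\]
The next two lemmas are proved in the appendix. The first shows that every scale contributes a damping term. The second shows that this term absorbs the error of the same scale.

\begin{lemma}\label{energy}
We have
\[
\tfrac12\nt{\tilde w}^2+\sum_{t\ge1}\theta^t\,\E\Phi(y^t)+\tfrac12\sum_{j=0}^J\beta_j\nt{\Delta_jz}^2\le\tfrac32R\|z^0\|^2-\sum_{j=0}^JZ_j .
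\]
\end{lemma}

\begin{lemma}\label{noise}
For $j=0,\dots,J$, we have $|Z_j|\le\frac12\beta_j\nt{\Delta_jz}^2$. Moreover, $\nt{\xi_0}\le\frac1{25}\nt{\Delta_0\tilde w}$.
\end{lemma}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $R=O(\tau_{\max}+\Gamma+d_\star/m)$ be given by \eqref{R}. The dual iterates $\alpha^t=\sqrt{\lambda n/\mu}\,y^t$ of MSPD satisfy
\[
\E[D(\alpha^*)-D(\alpha^N)]\le R^3\Big(1-\frac1{3R}\Big)^N\qquad\text{for all }N\ge1 .
\]
In particular, $N\ge3R\log(R^3/\varepsilon)$ rounds give expected dual error at most $\varepsilon$.
\end{theorem}

\begin{proof}
By \eqref{scaled} and $w^*=My^*$,
\begin{equation}\label{dgap}
\frac{D(\alpha^*)-D(\alpha)}\lambda=\Phi(y)+\tfrac12\|M(y-y^*)\|^2\le(1+\sigma_1^2)\,\Phi(y).
\end{equation}
Assumption \ref{a1} gives $D(\alpha^*)\le P(0)\le1$ and $D(0)=\frac1n\sum_i\inf\phi_i\ge0$. The equality in \eqref{dgap} at $y=0$ then yields $\|z^0\|^2\le2/\lambda$. Lemmas \ref{energy} and \ref{noise} now give
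\begin{equation}\label{key}
\tfrac12\nt{\tilde w}^2+\sum_{t\ge1}\theta^t\,\E\Phi(y^t)\le\frac{3R}\lambda .
\end{equation}
Keeping the term $t=N$ and using \eqref{dgap}, we obtain
\begin{equation}\label{dfinal}
\E[D(\alpha^*)-D(\alpha^N)]\le3R(1+\sigma_1^2)\,\theta^{-N}.
\end{equation}
Finally, $\sigma_1^2\le\sum_\tau\|M_\tau\|^2\le\Gamma^2\le R^2/4$ and $R\ge2700$, so $1+\sigma_1^2\le0.3R^2$.
\end{proof}

The same rate holds for the duality gap of the model that the server holds.

\begin{theorem}\label{gap}
Under the same assumptions, $\E[P(h_0^N)-D(\alpha^N)]\le3R^3\big(1-\frac1{3R}\big)^N$ for all $N\ge1$.
\end{theorem}

\begin{proof}
By \eqref{key}, $\nt{\tilde w}^2\le6R/\lambda$. Lemma \ref{avg} in the appendix, with $j=0$, gives
\[
\nt{\cH_0\tilde w}^2\le\nt{\tilde w-\Delta_0\tilde w}^2\le\tfrac32\nt{\tilde w}^2+\tfrac32R\|z^0\|^2\le12R/\lambda .
\]
Hence $\nt{\Delta_0\tilde w}\le6\sqrt{R/\lambda}$. Since $h_0-w^*=\cH_0\tilde w+\xi_0$, Lemma \ref{noise} implies
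\[
\theta^N\,\E\|h_0^N-w^*\|^2\le\big(\sqrt{12}+\tfrac6{25}\big)^2R/\lambda\le14R/\lambda .
\]
By \eqref{scaled}, $P$ is $\lambda(1+\sigma_1^2)$-smooth, so $\E[P(h_0^N)-P(w^*)]\le7R(1+\sigma_1^2)\theta^{-N}$. Add \eqref{dfinal} and use $1+\sigma_1^2\le0.3R^2$.
\end{proof}

We now make $R$ explicit. Let $\bar\tau=(\sum_k\tau_k^2n_k/n)^{1/2}$.

\begin{corollary}\label{rates}
MSPD reaches expected duality gap $\varepsilon\in(0,1)$ in $O(R\log(R/\varepsilon))$ rounds, with the following values of $R$.

(a) The choice $\ell_\tau^2=\kappa\sum_{k:\tau_k=\tau}n_k/n$ and $a_j=\min\{2^jd,2^{-j}\kappa\}$ for $j\ge1$ satisfies \eqref{bounds}, and gives
\begin{equation}\label{trace}
R=O\Big(\tau_{\max}+\bar\tau\sqrt\kappa+\frac{d+\sqrt{d\kappa}}m\Big).
\end{equation}

(b) If the bounds \eqref{bounds} are tight up to a constant factor, then \eqref{trace} holds, and also
\[
R=O\Big(\tau_{\max}+\Big(\sum_\tau\tau^2\|M_\tau\|^2\Big)^{1/2}+\frac{d+\|M\|_*\log^2(2d)}m\Big).
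\]
\end{corollary}

\begin{proof}
(a) Each column of $M$ has squared norm at most $\kappa/n$. Thus $\|M_\tau\|^2\le\ell_\tau^2$ and $\sum_i\sigma_i^2\le\kappa$, which proves \eqref{bounds}. Also $\Gamma=\bar\tau\sqrt\kappa$. With $r_j=2^j\sqrt{d/\kappa}$, we have $a_j=\sqrt{d\kappa}\min\{r_j,1/r_j\}$ for $j\ge1$. Two geometric series give $\sum_{j\ge1}a_j^{1/3}=O((d\kappa)^{1/6})$, so $d_\star=O(d+\sqrt{d\kappa})$.

(b) It suffices to treat equality in \eqref{bounds}. Then $\Gamma$ and $d_\star$ are no larger than in (a). Let $\Sigma=\|M\|_*$. Since $\sum_j\min\{2^j,2^{-j}\sigma^2\}\le4\sigma$, we have $\sum_{j\ge1}a_j\le4\Sigma$. Also $a_j\le\min\{2^jd,2^{-j}\Sigma^2\}$ for $j\ge1$. The indices with $2^j<\Sigma/d$ or $2^j>\Sigma$ therefore contribute $O(\Sigma^{1/3})$ to $\sum_{j\ge1}a_j^{1/3}$. At most $\log_2(2d)$ indices remain. By H\"older's inequality, they contribute at most $(\log_2(2d))^{2/3}(4\Sigma)^{1/3}$.
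\end{proof}

\begin{remark}
Let all $\tau_k=1$. If $d\ge\kappa$ and $\rho=\kappa^{-1/2}$, part (a) gives $\widetilde O(\kappa^{1/2})$ rounds. For bounded $K$, the best earlier entry for general losses in Table \ref{tab} is $\widetilde O(\kappa^{3/4})$. Part (b) also improves the total traffic. For example, if $\sigma_i\le\sigma_1/i$, then taking $m=1$ gives $\widetilde O(d+\sqrt\kappa)$ numbers per worker, in place of $\widetilde O(d+\sqrt{d\kappa})$.
\end{remark}

The next corollary is the direct counterpart of \eqref{old}.

\begin{corollary}\label{acpd}
Consider the protocol of \cite{huo}: an outer iteration has $T$ inner rounds, all workers are heard and answered in the last one, and a message holds $\rho d$ numbers. Let Assumptions \ref{a1} and \ref{a2} hold.

(a) For every arrival order, expected duality gap $\varepsilon$ is reached in $O(C\log(2C/\varepsilon))$ outer iterations, where
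\[
C=\sqrt\kappa+\frac{1+\sqrt{\kappa/d}}{\rho}.
\]
Each worker makes one pass per outer iteration.

(b) Suppose that $\rho d\ge2T$, and that worker $k$ is known to be heard at least once in any $T_k\le T$ consecutive inner rounds. Then $O(C'\log(2TC'/\varepsilon))$ outer iterations suffice, where
\[
C'=\Big(\kappa\sum_k\frac{n_k}n\frac{T_k^2}{T^2}\Big)^{1/2}+\frac{1+\sqrt{\kappa/d}}{\rho}.
\]
Here each worker makes one pass per inner round.
\end{corollary}

\begin{proof}
(a) Run one round of MSPD per outer iteration, with $\tau_k=1$ and $m=\rho d$, and apply \eqref{trace}.

(b) Take $\tau_k=2T_k$ and $m=\lfloor\rho d/(2T)\rfloor$. Start the clock after one preliminary outer iteration. Let $0=t_0<t_1<\cdots$ be the contacts of worker $k$, and set $t_{-1}=0$. At time $t_i$, the worker delivers its outstanding messages up to round $t_{i-1}+2T_k$ and receives the sums up to round $t_i$. These messages need only the sums it received at time $t_{i-1}$. Since $t_{i+1}\le t_{i-1}+2T_k$, induction shows that the server can perform round $t$ of MSPD in inner round $t$. No transmission exceeds $2Tm\le\rho d$ numbers. By \eqref{trace}, $R=O(TC')$, and we divide the number of rounds by $T$.
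\end{proof}

Finally, we show that the term $1/\rho$ is needed. Let each worker hold the standard basis vectors $e_1,\dots,e_d$, with losses $\frac12(\,\cdot-\text{label})^2$. Worker 1 has labels $b\in\{\pm1\}^d$, and all other labels are zero. Assumptions \ref{a1} and \ref{a2} hold, and every local data matrix is invertible.

Call a protocol \emph{sparse} if, on this instance, the server's model is supported on coordinates that worker 1 has sent. Call it \emph{linear} if, for each value of its random choices, the numbers sent by worker 1 are linear in $b$ and the model is linear in those numbers. ACPD is sparse and MSPD is linear.

\begin{proposition}\label{lower}
Suppose worker 1 has sent at most $d/2$ numbers in a sparse or linear protocol. Then, for some $b$, the server's model $w$ satisfies
\[
\E[P(w)-P(w^*)]\ge\tfrac12\big(P(0)-P(w^*)\big)=\frac1{4K^2(1+\lambda d)} .
\]
If worker 1 is heard once per outer iteration, a smaller error thus needs more than $1/(2\rho)$ outer iterations.
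\end{proposition}

\begin{proof}
Here $n=Kd$. With $g=K+\lambda n$, we have $w^*=b/g$ and $P(w)-P(w^*)=\|gw-b\|^2/(2ng)$. In the sparse case, $\|gw-b\|^2\ge d/2$. In the linear case, $gw=Wb$ for a matrix $W$ of rank at most $d/2$. The mean of $\|gw-b\|^2$ over uniform $b$ is then $\|W-I\|_F^2\ge d/2$.
\end{proof}

\section{Conclusion}
For regularized linear models with any smooth convex loss, compression can enter the round complexity as a separate term. In high dimension, messages can be shortened by a factor $\sqrt\kappa$ while the accelerated rate is kept. Beyond that point, our bound is optimal up to a logarithm among linear and sparse protocols.

These results concern a new algorithm, not ACPD itself. They assume shared randomness, exact arithmetic and known delay bounds. We have not optimized the constants or run experiments. We also do not prove lower bounds for the term $\Gamma$, or for $d_\star/m$ when $d_\star\gg d$.

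\appendix
We work with the truncated run. Bernoulli's inequality and the definitions give
\begin{equation}\label{elem}
\theta^\tau\le\tfrac32\ \text{ and }\ \theta^\tau-1\le\frac\tau{2R}\quad(1\le\tau\le R),\qquad 3\eta=\frac1R\le\pi_j\le p_j\le2\pi_j .
\end{equation}
Summing \eqref{share} over $k$ and subtracting $w^*=My^*$ gives
\begin{equation}\label{primal}
(\cL\tilde w)^t=\sum_\tau M_\tau(2\tilde y_\tau^t-\tilde y_\tau^{t-\tau})\qquad(t\ge1).
\end{equation}

\begin{lemma}\label{finite}
The vectors $z^t$, $(\cH_jz)^t$ and $\xi_j^t$ are $O(\theta^{-t})$ as $t\to\infty$, uniformly over the sketches.
\end{lemma}

\begin{proof}
The first $N$ rounds have finitely many outcomes, so we may fix one. For $t>N$ we have $\tilde y^t=0$, so $\cH_j\tilde y$ contracts by $1-p_j\le1/\theta$ in each round. By \eqref{ou} below, $\xi_j$ contracts by $1-\pi_j\le1/\theta$. For $t>N+\tau_{\max}$, equation \eqref{primal} reads
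\[
\Big(1+\sum_\tau c_\tau+\sum_j\beta_j\Big)\tilde w^t=\sum_\tau c_\tau\tilde w^{t-\tau}+\sum_j\beta_j(\cH_j\tilde w)^{t-1}.
\]
Choose $C_0$ so that
\[
\|\tilde w^t\|\le C_0\theta^{-t},\qquad \|(\cH_j\tilde w)^t\|\le C_0\theta^{-t-1}\frac{p_j}{p_j-\eta}
\]
for $0\le t\le N+\tau_{\max}$. Both bounds extend to all later $t$ by induction. The first does because, by \eqref{budget} and \eqref{elem},
\[
\sum_\tau c_\tau(\theta^\tau-1)+\sum_j\frac{\beta_j\eta}{p_j-\eta}\le\frac14+\frac12<1 .
\]
The second does because $(1-p_j)\frac{p_j}{p_j-\eta}+p_j=\theta^{-1}\frac{p_j}{p_j-\eta}$.
\end{proof}

\begin{lemma}\label{avg}
For $u=z$ or $u=\tilde w$,
\[
\nt{\cH_ju}^2\le\nt{u-\Delta_ju}^2\le\nt u^2+\frac3{2p_j}\big(\|u^0\|^2+\eta\nt u^2\big).
\]
\end{lemma}

\begin{proof}
Let $X=\nt{u-\Delta_ju}^2$. Since $(u-\Delta_ju)^t=(\cH_ju)^{t-1}$, we have $(1-\eta)X=\|u^0\|^2+\nt{\cH_ju}^2$. This proves the first inequality. By convexity, $\nt{\cH_ju}^2\le(1-p_j)X+p_j\nt u^2$. Hence $(p_j-\eta)(X-\nt u^2)\le\|u^0\|^2+\eta\nt u^2$, and $p_j-\eta\ge\frac23p_j$.
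\end{proof}

\begin{lemma}\label{sketch}
For any fixed $v\in\mathbb R^d$ and any matrix $G$ with $d$ columns,
\[
\E F_j^t=I,\qquad \E\|G(F_j^t-I)v\|^2\le\frac3{m\nu_j}\|G\|_F^2\|v\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $t\le N$ and that $G$ is a single row $g^T$. Write $S=S_j^t$, $r=m_j^t$ and $\bar r=m\nu_j$. Given $r\ge1$, the matrix $S^TS-I$ has zero diagonal. Its $(i,l)$ entry is the product of the signs of columns $i$ and $l$ if they share a row, and is zero otherwise. It therefore has mean zero, and
\[
\E\big[(g^T(S^TS-I)v)^2\mid r\big]=\frac1r\sum_{i\ne l}(g_i^2v_l^2+g_iv_ig_lv_l)\le\frac2r\|g\|^2\|v\|^2 .
\]
Now $F_j^t-I=\frac r{\bar r}(S^TS-I)+(\frac r{\bar r}-1)I$, where $r$ is binomial with mean $\bar r$ and variance at most $\bar r$. The two terms are centered and uncorrelated. They contribute at most $2/\bar r$ and $1/\bar r$ times $\|g\|^2\|v\|^2$.
\end{proof}

\medskip\noindent\textbf{Proof of Lemma \ref{energy}}
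\begin{proof}
Let $\xi=\sum_j\xi_j$. For $g\in\partial\psi(y)$, strong convexity gives $\ip{g+M^Tw^*}{y-y^*}\ge\Phi(y)+\frac12\|y-y^*\|^2$. Take the inner product of the optimality conditions of \eqref{dual} with $\tilde y^t$, and use $\hat w=w^*+\tilde w+\xi$. For $1\le t\le N$ this gives
\[
\Phi(y^t)+\tfrac12\|\tilde y^t\|^2+\sum_\tau\Big\langle\tilde y_\tau^t,\,M_\tau^T(\tilde w^{t-\tau}+\xi^{t-\tau})+\frac\Gamma\tau(\tilde y_\tau^t-\tilde y_\tau^{t-\tau})\Big\rangle+\sum_j\beta_j\ip{\tilde y^t}{(\Delta_j\tilde y)^t}\le0 .
\]
The inequality also holds for $t>N$, where every term vanishes. Define the symmetric bilinear form
\[
q_\tau\big((w,y),(w',y')\big)=c_\tau\ip w{w'}-\ip w{M_\tau y'_\tau}-\ip{w'}{M_\tau y_\tau}+\frac\Gamma\tau\ip{y_\tau}{y'_\tau}.
\]
Adding the inner product of \eqref{primal} with $\tilde w^t$, we obtain for all $t\ge1$
\begin{equation}\label{step}
\|\tilde w^t\|^2+\tfrac12\|\tilde y^t\|^2+\Phi(y^t)+\sum_\tau q_\tau(z^t,z^t-z^{t-\tau})+\sum_j\beta_j\ip{z^t}{(\Delta_jz)^t}\le-\sum_\tau\ip{\xi^{t-\tau}}{M_\tau\tilde y_\tau^t}.
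\end{equation}
We multiply by $\theta^t$, take expectations and sum over $t\ge1$. The right side becomes $-\sum_jZ_j$.

\emph{Delay terms.} Write $q_\tau(z)=q_\tau(z,z)$. Since $c_\tau\Gamma/\tau=\ell_\tau^2\ge\|M_\tau\|^2$,
\[
0\le q_\tau\big((w,y)\big)\le2c_\tau\|w\|^2+\frac{2\Gamma}\tau\|y_\tau\|^2 .
\]
Thus $q_\tau(z,z-z')\ge\frac12(q_\tau(z)-q_\tau(z'))$, and \eqref{budget} gives $\sum_\tau\tau q_\tau(z)\le R\|z\|^2$. By \eqref{elem}, the delay terms sum to at least
\[
-\frac12\sum_\tau\Big[(\theta^\tau-1)\sum_{t\ge1}\theta^t\,\E q_\tau(z^t)+\sum_{t=1}^\tau\theta^tq_\tau(z^0)\Big]\ge-\tfrac14\nt z^2-\tfrac34R\|z^0\|^2 .
\]

\emph{Averaging terms.} By polarization, Lemma \ref{avg} and \eqref{budget}, these sum to
\[
\sum_j\frac{\beta_j}2\Big(\nt{\Delta_jz}^2+\nt z^2-\nt{z-\Delta_jz}^2\Big)\ge\frac12\sum_j\beta_j\nt{\Delta_jz}^2-\tfrac14\nt z^2-\tfrac34R\|z^0\|^2 .
\]
Insert both bounds into the sum of \eqref{step}, and note that $\nt{\tilde w}^2+\frac12\nt{\tilde y}^2-\frac12\nt z^2=\frac12\nt{\tilde w}^2$.
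\end{proof}

\medskip\noindent\textbf{Proof of Lemma \ref{noise}}
\begin{proof}
Fix $j$ and write $\pi=\pi_j\le\frac12$ and $\chi=\theta(1-\pi)$. Since $1-\chi=(\pi-\eta)/(1-\eta)$, \eqref{elem} gives
\begin{equation}\label{chi}
\tfrac23\pi\le1-\chi\le\pi .
\end{equation}
Let $\cF_t$ be generated by the sketches up to round $t$; it is trivial for $t\le0$. By induction, $y_\tau^t$ is $\cF_{t-\tau}$-measurable, $w^t$ is $\cF_{t-1}$-measurable, and all $h_i^t$ are $\cF_t$-measurable.

\emph{Step 1: size of the error.} For $j\ge1$, let $f=(\cH_j-\cH_{j-1})w$. Then $(\Delta_{j-1}w)^t=(\Delta_jw)^t+f^{t-1}$, and $p_j=2p_{j-1}=2\pi$. Hence
\[
f^t=f^{t-1}+p_j(\Delta_jw)^t-p_{j-1}(\Delta_{j-1}w)^t=(1-\pi)f^{t-1}+\pi(\Delta_jw)^t .
\]
Subtract this from \eqref{track}. For $j=0$, subtract the recursion for $\cH_0w$ instead. In both cases,
\begin{equation}\label{ou}
\xi_j^t=(1-\pi)\xi_j^{t-1}+\pi(F_j^t-I)v^t,\qquad
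v^t=\begin{cases}(\Delta_j\tilde w)^t,&j\ge1,\\ (\Delta_0\tilde w)^t-\xi_0^{t-1},&j=0.\end{cases}
\end{equation}
The vector $v^t$ is $\cF_{t-1}$-measurable, and $\xi_j^t=0$ for $t\le0$. By Lemma \ref{sketch},
\begin{equation}\label{mart}
\E[\xi_j^t\mid\cF_{t-1}]=(1-\pi)\xi_j^{t-1}\qquad\text{for all }t\in\mathbb Z,
\end{equation}
and, for any fixed matrix $G$,
\[
\nt{G\xi_j}^2\le\theta(1-\pi)^2\nt{G\xi_j}^2+\frac{3\pi^2}{m\nu_j}\|G\|_F^2\nt v^2 .
\]
Since $\theta(1-\pi)^2\le1-\pi$, it follows that
\begin{equation}\label{size}
\nt{G\xi_j}\le U\|G\|_F,\qquad\text{where }U^2=\frac{3\pi}{m\nu_j}\nt v^2 .
\end{equation}
Using $\pi\le2^j/R$, $a_j=d_\star\nu_j^3$ and $Rm\ge2700\,d_\star$, we get
\begin{equation}\label{U}
U\sqrt{2^ja_j}\le\frac{\beta_j}{30}\nt v .
\end{equation}
For $j=0$, take $G=I$. As $a_0=d$ and $\beta_0\le1$, this gives $\nt{\xi_0}\le\nt v/30$, and so $\nt v\le\nt{\Delta_0\tilde w}+\sqrt\theta\,\nt v/30$. Therefore, for every $j$,
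\begin{equation}\label{v}
\nt v\le1.05\,\nt{\Delta_j\tilde w}.
\end{equation}
This proves the claim on $\xi_0$.

\emph{Step 2: correlations with the error.} Call a sequence $u$ \emph{$\tau$-predictable} if each $u^t$ is $\cF_{t-\tau}$-measurable. For such a sequence with values in $\mathbb R^d$ and $\nt u<\infty$, put
\[
\Lambda_\tau(u)=\sum_{t\ge1}\theta^t\,\E\ip{\xi_j^{t-\tau}}{u^t}.
\]
Thus $Z_j=\sum_\tau\Lambda_\tau(M_\tau\tilde y_\tau)$. Let $(u^-)^t=u^{t-1}$. Conditioning with \eqref{mart} gives
\begin{equation}\label{shift}
\Lambda_1(u)=(1-\pi)^{\tau-1}\Lambda_\tau(u),\qquad \Lambda_\tau(u^-)=\chi\,\Lambda_\tau(u).
\end{equation}
For the second identity, use $\E\ip{\xi_j^{t-\tau}}{u^{t-1}}=(1-\pi)\E\ip{\xi_j^{t-1-\tau}}{u^{t-1}}$ and shift the index. There is no boundary term, because $\xi_j^t=0$ for $t\le0$.

For every scale $i$ we have $\Delta_iu=u-u^-+(1-p_i)(\Delta_iu)^-$. By \eqref{shift},
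\begin{equation}\label{delta}
\Lambda_\tau(\Delta_iu)=\delta_i\,\Lambda_\tau(u),\qquad \delta_i=\frac{1-\chi}{1-(1-p_i)\chi}.
\end{equation}
By \eqref{chi} and \eqref{elem}, $0<\delta_i\le\pi/p_i$ and $1/\delta_j=1+\chi p_j/(1-\chi)\le4$. Now let $u$ be $\tau$-predictable with values in any dimension, where $\tau\le R$, and let $G$ be a fixed matrix with $d$ rows. Then \eqref{delta}, the Cauchy--Schwarz inequality and \eqref{size} give
\begin{equation}\label{cs}
|\Lambda_\tau(Gu)|\le4|\Lambda_\tau(G\Delta_ju)|\le4\theta^{\tau/2}\nt{G^T\xi_j}\nt{\Delta_ju}\le5U\|G\|_F\nt{\Delta_ju}.
\end{equation}

\emph{Step 3: removing the large singular values.} Applying \eqref{cs} directly to $Z_j$ would cost a factor $\|M\|_F$. We first use the primal equation to truncate the spectrum. Let $\Pi$ be the orthogonal projection onto the left singular vectors of $M$ with $\sigma_i>2^j$. By \eqref{bounds}, including for $j=0$,
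\begin{equation}\label{trunc}
4^j\rank\Pi+\|(I-\Pi)M\|_F^2=\sum_{i=1}^d\min\{4^j,\sigma_i^2\}\le2^ja_j .
\end{equation}
Multiply \eqref{primal} by $\Pi$ and apply $\Lambda_1$. By \eqref{shift} and \eqref{delta},
\begin{equation}\label{transfer}
Y\Lambda_1(\Pi\tilde w)=\sum_\tau(2-\chi^\tau)(1-\pi)^{\tau-1}\Lambda_\tau(\Pi M_\tau\tilde y_\tau),\qquad
Y=1+\sum_\tau c_\tau(1-\chi^\tau)+\sum_{i=0}^J\beta_i\delta_i .
\end{equation}
Since $1-\chi^\tau\le\pi\tau$ and $1\le\pi R\le2^j$, \eqref{budget} gives
\[
0<Y\le\pi(R+\Gamma+R)\le\tfrac52\,2^j .
\]
Let $\epsilon_\tau=1-(2-\chi^\tau)(1-\pi)^\tau$. Because $(1-\pi)^\tau\le\chi^\tau\le1$,
\[
0\le\big(1-(1-\pi)^\tau\big)^2\le\epsilon_\tau\le1-(1-\pi)^\tau\le\pi\tau .
\]
Put $G_\tau=(I-\Pi+\epsilon_\tau\Pi)M_\tau$. Multiplying \eqref{transfer} by $1-\pi$ gives the identity
\begin{equation}\label{split}
Z_j=(1-\pi)Y\Lambda_1(\Pi\tilde w)+\sum_\tau\Lambda_\tau(G_\tau\tilde y_\tau).
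\end{equation}
We have $\|\Pi M_\tau\|_F^2\le\ell_\tau^2\rank\Pi$ and $\pi\Gamma\le2^j$. Hence, by \eqref{trunc},
\[
\sum_\tau\|G_\tau\|_F^2\le\|(I-\Pi)M\|_F^2+\pi^2\Gamma^2\rank\Pi\le2^ja_j,\qquad Y^2\|\Pi\|_F^2\le\tfrac{25}4\,2^ja_j .
\]
Apply \eqref{cs} to each term of \eqref{split}, and then the Cauchy--Schwarz inequality, \eqref{U} and \eqref{v}:
\[
|Z_j|\le5\sqrt{\tfrac{29}4}\;U\sqrt{2^ja_j}\;\nt{\Delta_jz}\le\frac{13.5\cdot1.05}{30}\,\beta_j\nt{\Delta_jz}^2\le\frac{\beta_j}2\nt{\Delta_jz}^2 .\qedhere
\]
\end{proof}

\end{document}
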